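\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}

\title{A Rank-counting Proof for\\
Distributed Data-driven Unknown-input Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed unknown-input observer (DUIO) lets a sensor network estimate
the state of a plant whose inputs are only partly known at each node. For
continuous-time linear time-invariant plants and undirected connected
networks, Wei, Disar\`o, Liu, Sun, Valcher and Wang showed how to build one
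from exact and sufficiently rich offline samples of the inputs, states,
outputs, and state and output derivatives. Their theorem requires one rank
condition on the data at every node, and a second one at a single node. Its
proof translates these conditions into properties of the plant and appeals
to model-based observer theory. In this paper, the whole theorem is proved
under the same hypotheses without that translation. The observer
coefficients are obtained by completing a basis, and the detectability
statement, which is the core of the theorem, is reduced to the
subadditivity of rank. A small example shows that the rank inequality
behind the proof is sharp.
\end{abstract}

\section{Introduction}\label{sec:intro}

In distributed state estimation, each node of a network combines its own
measurements with the estimates of its neighbors. When some inputs of the
plant are hidden from a node, their effect must also be removed from the
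estimation error. This is the task of an unknown-input observer (UIO). For
a single sensor and a known model, the existence conditions are classical
\citep{Hautus83,Darouach}. Model-based distributed UIOs (DUIOs) were
designed by \citet{Yang} and \citet{Cao} and, by geometric methods, by
\citet{Zhao}.

When the model is unavailable, recorded trajectories can take its place.
\citet{Turan} designed a centralized discrete-time UIO from data.
\citet{DVequiv} characterized its existence by a kernel inclusion and a
rank test on a pencil of data matrices, and later gave a behavioral
treatment \citep{DVbeh}. Related Hautus tests on data appear in
\citet{Eising}. \citet{FV} singled out the solutions of the data equation
whose output coefficient has rank equal to the number of unknown inputs,
and \citet{Zhang} extended the pencil test to descriptor systems. The
data-driven DUIO (D-DUIO) considered here is due to \citet{Wei}, whose main
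result is their Theorem~4.\footnote{All numbering and comparisons refer to
the arXiv versions of the papers that are cited with an arXiv identifier.}

The difficult step in that theorem leads from the pencil test to a
detectable pair, and hence to a stable observer. In \citet{Wei},
\citet{DVequiv}, \citet{FV} and \citet{Zhang} alike, the corresponding step
goes through the plant: the test is converted into a condition on the
unknown system matrices, and a model-based theorem is then invoked.

This paper shows that the detour can be avoided. Once the data equation is
substituted into the pencil, the pencil becomes a sum of three matrices,
and comparing ranks gives detectability. The substitution itself occurs in
\citet[proof of Theorem~9]{DVequiv} and \citet[proof of Theorem~2]{Zhang},
where it serves the opposite implication, from a stable solution to the
pencil test. To our knowledge, it has not been used before to derive
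detectability.

The theorem and the observer belong to \citet{Wei}. Under their hypotheses
(exact and sufficiently rich data, an undirected connected graph, and two
rank conditions), our contributions concern the proof:
\begin{itemize}
\item We obtain a solution of the data equation with the prescribed rank by
completing a basis with rows of the output-derivative data.
\item We prove detectability for all such solutions at once by one rank
inequality, without describing the solution set.
\item We add a condensed form of the known convergence argument, so that
the complete proof needs only elementary linear algebra and the
Popov--Belevitch--Hautus (PBH) test.
\end{itemize}
Proofs are collected at the end. Appendix~\ref{app:main} contains the
entire proof of the theorem.

We use the following notation. The matrix $\col(Q_1,\dots,Q_k)$ stacks its
arguments vertically, $Q^\dagger$ is the Moore--Penrose inverse, $\|Q\|$ is
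the spectral norm, and $\otimes$ is the Kronecker product. For symmetric
matrices, $\lambda_{\min}$ is the least eigenvalue and $\prec$, $\preceq$
refer to the usual ordering. A matrix is Hurwitz if all its eigenvalues
have negative real part. A real pair $(\Phi,C)$, with $\Phi$ of size
$n\times n$, is detectable if $\Phi-GC$ is Hurwitz for some real $G$. The
PBH test \citep[Chapter~3]{TSH} states that this holds if and only if
$\rank\col(sI-\Phi,C)=n$ for every $s\in\mathbb C$ with
$\operatorname{Re}s\ge0$.

\section{Preliminaries and Problem Formulation}\label{sec:setup}

A plant with state $x(t)\in\R^n$ is monitored by the nodes
$i\in\mathcal M:=\{1,\dots,M\}$. Node $i$ measures an output $y_i$ and
knows a part $u_i(t)\in\R^{m_i}$ of the input. The remaining inputs and the
disturbances form $w_i(t)\in\R^{r_i}$, so that
\begin{equation}\label{eq:plant}
\dot x=Ax+B_i^m u_i+B_i^p w_i,\qquad y_i=C_ix,\qquad i\in\mathcal M .
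\end{equation}
As in \citet{Wei}, $B_i^p$ has full column rank $r_i$, which can be
arranged by redefining $w_i$. Inputs are locally integrable, and
differential equations hold almost everywhere.

The nodes communicate over a graph with weights $a_{ij}\ge0$ and Laplacian
$\mathcal L:=\diag\big(\sum_j a_{ij}\big)-[a_{ij}]$. Deleting the first row
and column of $\mathcal L$ gives a matrix $\tilde{\mathcal L}$.

\begin{assumption}[Network]\label{as:graph}
The weights satisfy $a_{ij}=a_{ji}$, and any two nodes are joined by a path
of edges with positive weight.
\end{assumption}

Node $i$ computes its estimate $\hat x_i$ by
\begin{equation}\label{eq:duio}
\dot z_i=E_iz_i+F_iu_i+L_iy_i+K_i\sum_{j=1}^M a_{ij}(\hat x_j-\hat x_i),
\qquad \hat x_i=z_i+H_iy_i .
\end{equation}

\begin{problem}\label{pb}
Choose $E_i,F_i,L_i,H_i,K_i$ so that every error $e_i:=x-\hat x_i$ tends to
zero, for all inputs and all initial states of the plant and the observers.
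\end{problem}

\section{Model-based Conditions}\label{sec:model}

For later comparison, we recall what is required when the matrices in
\eqref{eq:plant} are known. If $\rank(C_iB_i^p)=r_i$, then
\begin{equation}\label{eq:Hbar}
\bar H_i:=B_i^p(C_iB_i^p)^\dagger
\end{equation}
satisfies $(I-\bar H_iC_i)B_i^p=0$, so multiplying the state equation by
$I-\bar H_iC_i$ removes $w_i$ \citep{Darouach}. Under
Assumption~\ref{as:graph}, \citet[Theorem~1]{Wei} solve Problem~\ref{pb}
when this rank condition holds at all nodes and the pair
\begin{equation}\label{eq:modelpair}
\big((I-\bar H_iC_i)A,\;C_i\big)
\end{equation}
is detectable at one node. They derive their data-driven theorem from this
result. Our proof uses nothing from this section.

\section{Distributed Data-driven State Estimation}\label{sec:data}

\subsection{Offline Data and Rank Conditions}

From now on the designer does not know the matrices in \eqref{eq:plant}.
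The next two assumptions are the standing hypotheses of \citet{Wei} on the
data.

\begin{assumption}[Offline samples]\label{as:samples}
Node $i$ holds matrices $U_i,X_i,\dot X_i,Y_i,\dot Y_i$ whose $N$ columns
are exact simultaneous samples of $u_i,x,\dot x,y_i,\dot y_i$. Thus, if
$W_i$ collects the corresponding unmeasured values of $w_i$,
\begin{equation}\label{eq:data}
\dot X_i=AX_i+B_i^mU_i+B_i^pW_i,\qquad Y_i=C_iX_i,\qquad
\dot Y_i=C_i\dot X_i .
\end{equation}
\end{assumption}

\begin{assumption}[Richness]\label{as:rich}
At every node, the $m_i+r_i+n$ rows of $\col(U_i,W_i,X_i)$ are linearly
independent.
\end{assumption}

In particular, $C_i=Y_iX_i^\dagger$ is known from the data. The two rank
conditions are
\begin{equation}\label{eq:R}
\rank\col(U_i,\dot Y_i,X_i)=\rank\col(U_i,X_i,\dot X_i)
\end{equation}
and, for the pencil $P_i(s):=\col(sX_i-\dot X_i,\,U_i,\,Y_i)$,
\begin{equation}\label{eq:D}
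\rank P_i(s)=n+m_i+r_i\qquad
\text{for all } s\in\mathbb C \text{ with } \operatorname{Re}s\ge0 .
\end{equation}
The observer is assembled from real solutions $(T_u^i,T_y^i,T_x^i)$ of the
\emph{data equation}
\begin{equation}\label{eq:T}
\dot X_i=T_u^iU_i+T_y^i\dot Y_i+T_x^iX_i .
\end{equation}

\subsection{Existence and Construction of a D-DUIO}

\begin{theorem}[Construction of a D-DUIO; Theorem~4 of
\citealp{Wei}]\label{thm:main}
Let Assumptions \ref{as:graph}--\ref{as:rich} hold. Suppose that
\eqref{eq:R} is satisfied at every node, and \eqref{eq:D} at some node,
which we label $1$.
\begin{itemize}
\item[i)] At every node, \eqref{eq:T} has a solution with
$\rank T_y^i=r_i$. At node $1$, it can be taken with $(T_x^1,C_1)$
detectable.
\item[ii)] In fact, $(T_x^1,C_1)$ is detectable for each solution of
\eqref{eq:T} at node $1$ with $\rank T_y^1=r_1$.
\item[iii)] Fix a solution of \eqref{eq:T} at each node, and let $G_1$ make
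$T_x^1-G_1C_1$ Hurwitz. (By ii), such a gain exists if $\rank T_y^1=r_1$.)
Put $K_1=0$, put $G_i=0$ and $K_i=\gamma I$ for $i\ge2$, and define
\begin{equation}\label{eq:gains}
E_i=T_x^i-G_iC_i,\quad F_i=T_u^i,\quad H_i=T_y^i,\quad L_i=G_i+E_iH_i,
\qquad i\in\mathcal M .
\end{equation}
If
\begin{equation}\label{eq:gamma}
\gamma>\frac{\|\tilde E+\tilde E^\top\|}
{2\lambda_{\min}(\tilde{\mathcal L}\otimes I)},
\qquad \tilde E:=\diag(E_2,\dots,E_M),
\end{equation}
then \eqref{eq:duio} solves Problem~\ref{pb}, and the errors decay
exponentially.
\end{itemize}
\end{theorem}

The proof shows that the denominator in \eqref{eq:gamma} is positive. For
$M=1$ there is no $\gamma$ to choose, and \eqref{eq:gamma} is omitted.

\begin{remark}[The rank count]
Part ii) rests on the fact that every solution of \eqref{eq:T} satisfies
\begin{equation}\label{eq:key}
\rank P_i(s)\;\le\;
\rank\begin{bmatrix}sI-T_x^i\\ C_i\end{bmatrix}+m_i+\rank T_y^i,
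\qquad s\in\mathbb C .
\end{equation}
Condition \eqref{eq:D} makes the left side equal to $n+m_i+r_i$. If $T_y^i$
accounts for only $r_i$ of this total, the PBH matrix must account for $n$.
\end{remark}

In stating their theorem, \citet{Wei} identify \eqref{eq:D} with the
detectability of \eqref{eq:modelpair}. The next proposition recovers this
known equivalence, so that either form of the hypothesis is covered. It is
not needed for Theorem~\ref{thm:main}.

\begin{proposition}[Model-based form of the hypothesis]\label{prop:model}
Let Assumptions \ref{as:samples} and \ref{as:rich} hold, and let node $i$
satisfy \eqref{eq:R}. Then $\rank(C_iB_i^p)=r_i$, and node $i$ satisfies
\eqref{eq:D} if and only if the pair \eqref{eq:modelpair} is detectable.
\end{proposition}

\section{Example and Comparison}\label{sec:example}

\subsection{A Two-node Example}

Consider the plant $\dot x_1=x_2$, $\dot x_2=u$, $\dot x_3=w$, and two
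nodes with $a_{12}=a_{21}=1$. Both know $u$, and they measure
$y_1=\col(x_1,x_3)$ and $y_2=x_3$. Let both use the same experiment, chosen
to satisfy Assumption~\ref{as:rich}, and call $\rho_1,\rho_2,\rho_3$ the
rows of $X$. Then
\[
\dot X=\col(\rho_2,U,W),\qquad \dot Y_1=\col(\rho_2,W),\qquad \dot Y_2=W,
\]
so \eqref{eq:R} holds at both nodes. The matrix
$P_1(s)=\col(s\rho_1-\rho_2,\,s\rho_2-U,\,s\rho_3-W,\,U,\,\rho_1,\,\rho_3)$
has rank $5$ for every $s$, so \eqref{eq:D} holds at node $1$.

At each node, the last row of $\dot Y_i$ completes $U,\rho_1,\rho_2,\rho_3$
to a basis of the row space of the data. Let $b_1,b_2,b_3$ be the standard
basis of $\R^3$. Expanding $\dot X$ gives
\[
T_x^i=b_1b_2^\top,\qquad T_u^i=b_2,\qquad T_y^1=[\,0\ \ b_3\,],\qquad
T_y^2=b_3 .
\]
With $G_1=[\,2b_1+b_2\ \ \ b_3\,]$, the characteristic polynomial of $E_1$
is $(s+1)^3$. The bound \eqref{eq:gamma} reads $\gamma>1/2$, and the error
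system has eigenvalues $-1$ and $-\gamma$.

Node $1$ also admits the solution $T_x^1=0$, $T_u^1=b_2$,
$T_y^1=[\,b_1\ \ b_3\,]$. Here $\rank T_y^1=r_1+1$, the pair $(0,C_1)$ is
not detectable, and at $s=0$ inequality \eqref{eq:key} becomes the equality
$5=2+1+2$. Hence \eqref{eq:key} is sharp, and the rank restriction in ii)
cannot be relaxed even by one. A similar loss of detectability in discrete
time is shown in \citet[Example~11]{DVequiv}.

\subsection{Comparison with Earlier Proofs}

Table~\ref{tab} lists the ingredients of the two proofs of
Theorem~\ref{thm:main}. The main saving is in parts i) and ii). The earlier
route converts \eqref{eq:D} into a rank condition on the Rosenbrock matrix
of $(A,B_i^p,C_i)$. It shows that every solution has
$T_x^i=(I-T_y^iC_i)A$, identifies the kernel of $I-T_y^iC_i$ when
$\rank T_y^i=r_i$, and passes from the Rosenbrock matrix to the PBH matrix.
Inequality \eqref{eq:key} replaces all four steps. Its proof involves none
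of $A$, $B_i^m$, $B_i^p$, $W_i$, and does not use Assumption~\ref{as:rich}.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs. Results listed without authors are
those of \citet{Wei}.}\label{tab}
\medskip
\begin{tabular}{@{}l p{0.54\textwidth} p{0.32\textwidth}@{}}
\toprule
Part & \citet{Wei} & Appendix~\ref{app:main}\\
\midrule
i) & Translation to the model (Lemma~2), solvability of the decoupling
equations (Lemma~1), formula \eqref{eq:Hbar} & Completion of a basis\\[3pt]
ii) & Lemma~2, the proofs of Theorems~1 and~2 of \citet{Darouach},
Lemmas~9 and~11 of \citet{FV} & Subadditivity of rank\\[3pt]
iii) & Equality of trajectory sets (Theorem~2), the model-based design
(Theorem~1), compartmental matrices (Lemma~3) & The error equation and a
sum of squares\\
\bottomrule
\end{tabular}
\end{table}

For part iii) we claim only a shorter presentation of known ideas. The
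passage from offline samples to online signals comes from
\citet[Lemma~1]{Turan}. The variable $x-H_iy_i$ is classical, and is used
in the same way by \citet[Corollary~10]{DVequiv}. The positivity of
$\tilde{\mathcal L}$ is standard in leader-following consensus; see, e.g.,
\citet{Hong}. The triangular structure and the estimate behind
\eqref{eq:gamma} are those of \citet[Theorem~1]{Wei}.

\section{Conclusions}\label{sec:concl}

We have given a direct proof of the D-DUIO construction theorem of
\citet{Wei}, with the same hypotheses, observer matrices and bound on the
coupling gain. A basis completion and a rank inequality replace the appeal
to model-based UIO theory, and the inequality explains why the output
coefficient is required to have rank $r_1$. Like the original theorem, the
argument concerns exact data and needs one node that passes the pencil test
by itself. Noisy data and networks that are only jointly detectable are not
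covered.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Parts i) and ii) concern one node at a time, so there we drop the index $i$.

\medskip\noindent
\textbf{i)} Let $\mathcal R$ be the row space of $\col(U,X,\dot X)$. Since
$B^p$ has a left inverse, \eqref{eq:data} shows that $\mathcal R$ is also
the row space of $\col(U,W,X)$. By Assumption~\ref{as:rich},
$\dim\mathcal R=m+n+r$, and the $m+n$ rows of $U$ and $X$ are independent.
The rows of $\dot Y=C\dot X$ lie in $\mathcal R$, so \eqref{eq:R} says that
the rows of $U$, $X$ and $\dot Y$ span $\mathcal R$.

Complete the rows of $U$ and $X$ to a basis of $\mathcal R$ with $r$ rows
of $\dot Y$, and expand the rows of $\dot X$ in this basis. This gives a
solution of \eqref{eq:T} in which $T_y$ has at most $r$ nonzero columns.
Also $\rank T_y\ge r$, because by \eqref{eq:T} the rows of $U$, $X$ and
$T_y\dot Y$ span $\mathcal R$. Hence $\rank T_y=r$. Detectability at node
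$1$ is a case of ii).

\medskip\noindent
\textbf{ii)} Substituting \eqref{eq:T} and $Y=CX$ into the pencil gives
\[
P(s)=\begin{bmatrix}sX-\dot X\\ U\\ Y\end{bmatrix}
=\begin{bmatrix}sI-T_x\\ 0\\ C\end{bmatrix}X
+\begin{bmatrix}-T_u\\ I_m\\ 0\end{bmatrix}U
+\begin{bmatrix}-T_y\\ 0\\ 0\end{bmatrix}\dot Y .
\]
The three summands have ranks at most $\rank\col(sI-T_x,C)$, $m$ and
$\rank T_y$, which proves \eqref{eq:key}. If $\rank T_y=r$, then
\eqref{eq:D} and \eqref{eq:key} give $\rank\col(sI-T_x,C)\ge n$ whenever
$\operatorname{Re}s\ge0$. By the PBH test, $(T_x,C)$ is detectable.

\medskip\noindent
\textbf{iii)} Take a trajectory of \eqref{eq:plant}, a node $i$ and a time
$t$. By Assumption~\ref{as:rich}, there is $g\in\R^N$ with
$\col(u_i(t),w_i(t),x(t))=\col(U_i,W_i,X_i)g$. Then $\dot x(t)=\dot X_ig$
and $\dot y_i(t)=\dot Y_ig$ by \eqref{eq:plant} and \eqref{eq:data}.
Multiplying \eqref{eq:T} by $g$ thus yields
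$\dot x=T_u^iu_i+T_y^i\dot y_i+T_x^ix$. By \eqref{eq:gains}, the signal
$\xi_i:=x-H_iy_i$ satisfies
\[
\dot\xi_i=E_ix+G_iy_i+F_iu_i=E_i\xi_i+F_iu_i+L_iy_i .
\]
Since $e_i=\xi_i-z_i$, subtracting \eqref{eq:duio} gives
\[
\dot e_i=E_ie_i-K_i\sum_{j=1}^M a_{ij}(e_i-e_j),\qquad i\in\mathcal M .
\]
As $K_1=0$, this system is block lower triangular. Its diagonal blocks are
the Hurwitz matrix $E_1$ and, if $M\ge2$, the matrix
$S:=\tilde E-\gamma\,\tilde{\mathcal L}\otimes I$.

For $v=\col(v_2,\dots,v_M)\in\R^{M-1}$, set $v_1:=0$. Then
$v^\top\tilde{\mathcal L}v=\sum_{1\le i<j\le M}a_{ij}(v_i-v_j)^2$, and by
Assumption~\ref{as:graph} this vanishes only if every $v_i$ equals $v_1=0$.
So $\tilde{\mathcal L}\succ0$, and \eqref{eq:gamma} gives
\[
S+S^\top\preceq\big(\|\tilde E+\tilde E^\top\|
-2\gamma\lambda_{\min}(\tilde{\mathcal L}\otimes I)\big)I\prec0 .
\]
If $Sq=\lambda q$ and $q^*q=1$, then
$2\operatorname{Re}\lambda=q^*(S+S^\top)q<0$. Thus $S$ is Hurwitz too, and
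all errors decay exponentially. \qed

\section{Proof of Proposition \ref{prop:model}}\label{app:model}

We drop the index $i$. The construction in Appendix~\ref{app:main}, part
i), uses only \eqref{eq:R} and Assumptions
\ref{as:samples}--\ref{as:rich}, so \eqref{eq:T} has a solution. By
Assumption~\ref{as:rich}, there is $Q$ with $UQ=0$, $XQ=0$ and $WQ=I_r$.
Multiplying \eqref{eq:T} by $Q$ gives $B^p=T_yCB^p$, whence
$\rank(CB^p)=r$. Consequently $\bar HCB^p=B^p$ and $\rank\bar H=r$.

Put $\bar A:=(I-\bar HC)A$. Multiplying the first identity in
\eqref{eq:data} on the left by $I-\bar HC$, as in \citet{Wei}, yields
\begin{equation}\label{eq:barT}
\dot X=(I-\bar HC)B^mU+\bar H\dot Y+\bar AX .
\end{equation}
This is an instance of \eqref{eq:T} with $\rank T_y=r$. By \eqref{eq:key},
condition \eqref{eq:D} implies that $(\bar A,C)$ is detectable.

Conversely, let $(\bar A,C)$ be detectable, let $\operatorname{Re}s\ge0$,
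and let $g\in\ker P(s)$. Then $Ug=0$, $CXg=0$ and $\dot Xg=sXg$, so
$\dot Yg=sCXg=0$. Now \eqref{eq:barT} gives $\bar AXg=sXg$. The PBH test
forces $Xg=0$, and hence $\dot Xg=0$. This shows that
$\ker P(s)\subseteq\ker\col(U,X,\dot X)$, and the reverse inclusion follows
from $Y=CX$. Therefore $\rank P(s)=\dim\mathcal R=n+m+r$, which is
\eqref{eq:D}. \qed

\end{document}
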